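# MFG model for demand side management with a penalty of arbitrary size: uniform approximation of the $n$-player game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alasseur, Campi, Dumitrescu and Zeng modelled $n$ electricity consumers who are penalised, during random periods, when their mean consumption misses a target. In the linear-quadratic case and for a fixed penalty, they showed that the mean-field game (MFG) solution is an approximate Nash equilibrium. We prove a two-sided approximation theorem for the open-loop game which is uniform in the weight $\kappa\in[0,\infty)$ of the penalty. It requires adding to the MFG a market power term of size $\kappa/n$, which depends on what consumers know about each other. The corrected MFG has a unique equilibrium. This equilibrium yields a $C/n$-Nash equilibrium, and every $\varepsilon$-Nash equilibrium is within mean squared distance $C(\varepsilon+1/n)$ of it, with $C$ independent of $n$ and $\kappa$. We assume smooth convex costs, strongly convex in the control, a nondecreasing Lipschitz price, and a smooth penalty rule with slope bounded above and away from zero. A nonlinear penalty also requires fourth moments and an immersion condition. Under a non-degeneracy condition, the uncorrected MFG describes the limit as $n,\kappa\to\infty$ if and only if $\kappa=o(n)$. If moreover the rules are affine and information is full, its strategies are asymptotically Nash if and only if $\kappa=o(\sqrt n)$.

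**Keywords:** demand side management, mean-field games of controls, common noise, approximate Nash equilibria, penalisation, market power.

## 1 Introduction

An interruptible load contract commits a group of consumers to follow a consumption target when the system operator asks for it. In the model of Alasseur, Campi, Dumitrescu and Zeng [1], the commitment is enforced by charging each consumer for her own divergence from the target, at a rate which increases with the mean divergence of the group. They characterise the MFG equilibria by a maximum principle and relate them to a mean-field type control (MFC) problem. In the linear-quadratic case they solve the MFG and prove that its solution is an $\varepsilon_n$-Nash equilibrium with $\varepsilon_n\to0$ [1, Section 4.3].

The penalty is fixed in that theorem, whereas the contract is only honoured when the penalty is large. The experiments of [1] use the slope $\kappa=10^4$ and data from 300 homes. For a group of that size, $\kappa/n\approx33$ is comparable to the other cost coefficients, which range from 50 to 150. A linear penalty on the total divergence, rather than the mean, corresponds to $\kappa$ of order $n$. We therefore look for an approximation of the $n$-player game which holds for all $n$ and $\kappa$ at once.

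**Proposed mean-field game with market power.** A consumer who changes her consumption by $v$ moves the penalty rate by about $\rho v$, where $\rho=\kappa/n$. We keep this effect in the mean-field problem. Let $y$ be her divergence and $\check y$ the forecast of it that the other consumers can make. During activation, the coupling condition of [1] acquires the term $\rho(2y-\check y)$. The part $\rho y$ is a Cournot mark-up. The part $\rho(y-\check y)$ appears because the others cannot offset what they cannot foresee.

**Literature review.** The model of [1] was extended to Cox activation times in [2]. For fixed linear-quadratic games, Huang and Yang [9] obtained $O(1/n)$-Nash strategies. Convergence rates for games with interaction through controls were proved by Laurière and Tangpi [13] and, under monotonicity, by Jackson and Mészáros [10] and Bayraktar and Horikawa [3]. Lam and Mészáros [12] treat distributed equilibria. The coupling is fixed in these works, and their constants depend on its size. Cirant, Jackson and Redaelli [6] show that open-loop, closed-loop and distributed equilibria are close when interactions are weak. Cardaliaguet [5] lets a spatial coupling become singular slowly with $n$. Fujii and Takahashi [7] impose exact market clearing on price-taking agents. That market power can survive in a large economy is known from static models of Roberts [15] and Kyle [11]. We know of no earlier mean-field approximation of such a game that is uniform in the strength of the coupling.

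Three of our tools are borrowed. The link between MFG and MFC is that of [1]; see [8] for a general theory. The potential for affine rules is the Cournot potential of [14]. The summation of deviation inequalities against a fixed profile is the smoothness argument of [16].

**Main contributions.** We work with open-loop controls under Assumption 2.1, which allows nonlinear costs, prices and penalties and contains the linear-quadratic setting of [1].

1. The corrected MFG has a unique equilibrium (Theorem 3.1).
2. Our main result, Theorem 4.1, builds a $C/n$-Nash equilibrium from it and locates all $\varepsilon$-Nash equilibria. The constant does not depend on $n$, $\kappa$ or the information structure.
3. Under a non-degeneracy condition, the correction is necessary unless $\kappa=o(n)$. When $\kappa$ is of order $n$, private and full information lead to different limits (Theorem 5.2).
4. Under the same condition, with affine rules and full information, the approximate Nash theorem of [1] extends to a growing penalty exactly when $\kappa=o(\sqrt n)$ (Theorem 5.3).

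We prove existence of exact $n$-player equilibria only for affine rules, and we do not treat closed-loop strategies.

**Organization of the paper.** Section 2 presents the $n$-player game. Section 3 solves the mean-field problems and gives uniform estimates. Section 4 proves the main theorem, and Section 5 identifies the critical sizes of the penalty.

## 2 The Model

The common noise is defined on a filtered probability space $(\Omega^0,\mathbb F^0)$, and the private noise of one consumer on $(\Omega',\mathbb F')$. The representative consumer lives on $\Omega^0\times\Omega'$, with the product filtration $\mathbb F$. In [1], $\mathbb F^0$ is generated by a Brownian motion $W^0$ and a Poisson process $N^0$, and $\mathbb F'$ by $(q_0,s_0,W,N)$. We need no particular dynamics.

All $\sigma$-fields are complete and countably generated up to null sets. A filtration then differs from its right-continuous version at countably many times at most, and we ignore these times. Relations between processes hold $dt\otimes d\mathbb P$-a.e. on $[0,T]$. We write $\|\cdot\|_q$ for the norm of $L^q(dt\otimes d\mathbb P)$, $\|\cdot\|=\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ for the scalar product. The space $L^2(\mathbb K)$ consists of the square-integrable $\mathbb K$-progressive processes. The orthogonal projection onto it is $X\mapsto(\mathbb E[X_t|\mathcal K_t])_t$.

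**Consumers.** The data are:

- the natural demand $Q\in L^2(\mathbb F)$;
- the standard consumption $Q^{st}\in L^2(\mathbb F^0)$;
- an initial state $s_0\in L^2(\mathcal F_0)$ and a target $\alpha^{tg}\in\mathbb R$;
- an $\mathbb F^0$-progressive activation process $J$ with values in $\{0,1\}$, denoted $J^\theta$ in [1].

Put $b_t=\mathbb E[Q_t]+\alpha^{tg}$. A control $\alpha\in\mathcal A:=L^2(\mathbb F)$ determines the state and the *divergence*
$$S_t=s_0+\int_0^t\alpha_r\,dr,\qquad y=Q+\alpha-b .$$
The consumption is $b+y$. With $L(a,s,q)=g(a,s,q)+l(q+a)$, the private cost is
$$G(\alpha)=\mathbb E\Big[\int_0^TL(\alpha_t,S_t,Q_t)\,dt+h(S_T)\Big].$$
The spot price is $p_t(x)=p(\pi Q^{st}_t+(1-\pi)x)$, with $\pi\in[0,1]$. The penalty rule is $f_0+\kappa f$, where $\kappa\ge0$ is its weight.

**Information.** Fix a filtration $\mathbb H$ with $\mathbb F^0\subset\mathbb H\subset\mathbb F$, which describes what is published about a consumer. We denote by $\widehat X$ and $\check X$ the projections of $X$ onto $L^2(\mathbb F^0)$ and $L^2(\mathbb H)$, and put $X^\circ=X-\widehat X$.

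The $n$-player game is played on $\Omega^0\times(\Omega')^n$. For an object $X$ on the representative space, $X^i$ is its copy built from the $i$-th private noise. A bar denotes the average over $i$. Set
$$\mathbb G^0=\mathbb H^1\vee\dots\vee\mathbb H^n,\qquad\mathbb G^i=\mathbb G^0\vee\mathbb F^i\quad(1\le i\le n),$$
and let $\Pi^i$ be the projection onto $L^2(\mathbb G^i)$, $0\le i\le n$. Consumer $i$ chooses $\alpha^i\in\mathcal A^i:=L^2(\mathbb G^i)$. The case $\mathbb H=\mathbb F$ is *full information*, as in [1]. The case $\mathbb H=\mathbb F^0$ is *private information*.

For a profile $\boldsymbol\alpha=(\alpha^1,\dots,\alpha^n)$ with divergences $y^i=Q^i+\alpha^i-b$, consumer $i$ pays
$$\mathcal J^i_n(\boldsymbol\alpha)=G^i(\alpha^i)+\langle b+y^i,\,p_\cdot(b+\bar y)\rangle+\langle y^i,\,J(f_0+\kappa f)(\bar y)\rangle .$$

**Definition 2.1.** A profile is an $\varepsilon$-Nash equilibrium if no consumer $i$ can lower her cost by more than $\varepsilon$ by changing her control within $\mathcal A^i$.

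**Assumption 2.1.** There are constants $\gamma>0$, $\Lambda\ge1$ and $M\ge0$ such that:

1. $L-\frac\gamma2a^2$ is convex in $(a,s)$. The gradient $\nabla L$ in $(a,s)$ is $\Lambda$-Lipschitz in $(a,s)$, and $|L(0,0,q)|^{1/2}+|\nabla L(0,0,q)|\le\Lambda(1+|q|)$. The function $h$ is convex and $h'$ is $\Lambda$-Lipschitz.
2. $p$ and $f_0$ are nondecreasing and $\Lambda$-Lipschitz.
3. $f(0)=0$, $f'(0)=1$, $\Lambda^{-1}\le f'\le\Lambda$, and $f'$ is $M$-Lipschitz.
4. Either **(a)** $M=0$, that is $f(x)=x$; or **(b)** $\|Q\|_4+\|Q^{st}\|_4+\mathbb E[s_0^4]<\infty$ and $\mathbb H$ is immersed in $\mathbb F$.

Immersion is hypothesis $(\mathcal H)$ of [4]. It means that $\mathbb E[X|\mathcal H_t]=\mathbb E[X|\mathcal H_r]$ whenever $r\le t$ and $X$ is integrable and $\mathcal F_r$-measurable. It holds for full and for private information. In case (a), $\mathbb H$ is arbitrary, so publication with a delay is allowed.

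The linear-quadratic setting of [1] is case (a) with $f_0$ constant and $\kappa=f_1$. Taking $\kappa=0$ covers any nondecreasing Lipschitz penalty rule.

Assumption 2.1 is in force throughout. Constants $C$ may change from line to line, and never depend on $n$, $\kappa$, $\rho$ or $\mathbb H$.

By item 1, $G$ is $\gamma$-strongly convex. By Fubini's theorem its gradient is
$$DG(\alpha)_t=\partial_aL(\alpha_t,S_t,Q_t)+Y_t,\qquad Y_t=\mathbb E\Big[h'(S_T)+\int_t^T\partial_sL(\alpha_r,S_r,Q_r)\,dr\,\Big|\,\mathcal F_t\Big],\tag{2.1}$$
and $DG$ is Lipschitz. Here $Y$ is the adjoint process of [1]. The same statements hold for $G^i$ on $\mathcal A^i$, with $\mathcal G^i_t$ in place of $\mathcal F_t$.

**Lemma 2.1.** *Let $X,\alpha\in\mathcal A$.*

1. *Given $\mathcal G^0_t$, the $\sigma$-fields $\mathcal F^1_t,\dots,\mathcal F^n_t$ are independent, and $\Pi^0X^j=\check X^j$.*
2. *$DG^i(\alpha^i)=(DG(\alpha))^i$.*
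3. *If $\widehat X=0$, then $\|\bar X\|=\|X\|/\sqrt n$ and $\|\bar X\|_4\le3^{1/4}\|X\|_4/\sqrt n$.*

*Proof.* Take bounded $\mathcal F_t$-measurable $X_j$ and bounded $\mathcal H_t$-measurable $Z_j$. Then $\mathbb E\prod_j(X_jZ_j)^j=\mathbb E\prod_j\mathbb E[X_jZ_j|\mathcal F^0_t]$. This is unchanged when each $X_j$ is replaced by $\mathbb E[X_j|\mathcal H_t]$, which proves 1.

For integrable $\mathcal F_T$-measurable $Z$, the product structure gives $\mathbb E[Z^i|\bigvee_{j\ge1}\mathcal F^j_t]=\mathbb E[Z|\mathcal F_t]^i$. With (2.1), this proves 2.

Item 3 follows by expanding the moments of a sum of conditionally i.i.d. centred variables. ∎

## 3 The mean-field game and mean-field type control problems

### 3.1 Formulation of the two problems

**The representative consumer.** Let $\kappa,\rho\in[0,\infty)$. The consumer takes as given the mean divergence $\xi\in L^2(\mathbb F^0)$ and the forecast $\eta\in L^2(\mathbb H)$ that the others make of her own divergence. She minimises
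$$\mathcal J^{MFG}(\alpha;\xi,\eta)=G(\alpha)+\langle b+y,\,p_\cdot(b+\xi)\rangle+\langle y,\,J(f_0+\kappa f)(\xi)\rangle+\rho\langle y,\,J(y-\eta)\rangle .$$
A control $\alpha$ is a *$(\kappa,\rho)$-equilibrium* if it is optimal for $\xi=\widehat y$ and $\eta=\check y$. For $\rho=0$ this is the MFG of [1].

**The control problem.** Put
$$P_t(x)=p_t(b_t+x)+J_tf_0(x),\qquad\Gamma(\alpha)=DG(\alpha)+P(\widehat y).$$
The map $\Gamma$ is Lipschitz and $\gamma$-strongly monotone on $\mathcal A$. Define
$$\Phi_{\kappa,\rho}(\alpha)=G(\alpha)+\mathbb E\int_0^T\!\!\int_0^{\widehat y_t}\big(P_t(x)+\kappa J_tf(x)\big)\,dx\,dt+\frac\rho2\big(\|Jy\|^2+\|J(y-\check y)\|^2\big).$$
We also allow infinite parameters. For $\kappa=\infty$, the $\kappa$-term is replaced by the constraint $J\widehat y=0$: the group meets the target. For $\rho=\infty$, the $\rho$-term is replaced by the constraint $Jy=0$: each consumer meets the target.

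### 3.2 Characterization of the equilibria and uniform estimates

**Theorem 3.1.** *For $\kappa,\rho\in[0,\infty]$, the functional $\Phi_{\kappa,\rho}$ has a unique minimiser $\alpha^{\kappa,\rho}$. For finite parameters, it is the unique $(\kappa,\rho)$-equilibrium, and the unique solution of the coupling condition*
$$\Gamma(\alpha)+\kappa Jf(\widehat y)+\rho J(2y-\check y)=0.\tag{3.1}$$

*Proof.* The functional is continuous and strongly convex. The constraint sets are closed and affine, and they contain $\underline\alpha:=b-Q$, whose divergence is zero. Hence there is a unique minimiser.

For finite parameters, the left side of (3.1) is the gradient of $\Phi_{\kappa,\rho}$. It is also the gradient of the convex functional $\mathcal J^{MFG}(\cdot\,;\xi,\eta)$, evaluated at $\xi=\widehat y$ and $\eta=\check y$. ∎

**Proposition 3.2.** *Let $q=2$, or let $q=4$ in case (b). For finite $\kappa,\rho$, the divergence of $\alpha^{\kappa,\rho}$ satisfies*
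$$\|y\|_q+\kappa\|J\widehat y\|_q+\rho\|Jy\|_q\le C.$$

The case $q=4$ rests on a conditional energy estimate.

**Lemma 3.3.** *Assume (b). Let $\mathbb K\subset\mathbb F$ be immersed in $\mathbb F$, and write $|X|_t=\mathbb E[X^2|\mathcal K_t]^{1/2}$. Suppose that $\alpha\in\mathcal A$ and $e\in L^4$ satisfy*
$$\mathbb E[y_tDG(\alpha)_t|\mathcal K_t]\le|y_t|_t\,|e_t|_t .$$
*Then the processes $|y_t|_t$ and $|DG(\alpha)_t|_t$ have $L^4$-norm at most $C(1+\|e\|_4)$.*

*Proof.* Let $\Delta$, $\Delta^a$, $\Delta^s$, $\Delta^h$, $\Delta^Y$ be the differences of $DG$, $\partial_aL$, $\partial_sL$, $h'(S_T)$, $Y$ between $\alpha$ and $\underline\alpha$. The difference of the states is $\Sigma_t=\int_0^ty_r\,dr$.

By (2.1) and (b), $DG(\underline\alpha)\in L^4$. Hence $k_t:=|e_t|_t+|DG(\underline\alpha)_t|_t$ satisfies $\|k\|_4\le C(1+\|e\|_4)$, and
$$\mathbb E[y_t\Delta_t|\mathcal K_t]\le|y_t|_t\,k_t.\tag{3.2}$$
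Put $U_t^2=\mathbb E[\int_t^Ty_r^2dr|\mathcal K_t]$ and $V_t^2=\mathbb E[\int_t^Tk_r^2dr|\mathcal K_t]$. By (3.2), Fubini's theorem and convexity,
$$U_tV_t\ge\mathbb E\Big[\int_t^Ty_r\Delta_r\,dr\Big|\mathcal K_t\Big]=\mathbb E\Big[\int_t^T(y_r\Delta^a_r+\Sigma_r\Delta^s_r)\,dr+\Sigma_T\Delta^h-\Sigma_t\Delta^Y_t\Big|\mathcal K_t\Big]\ge\gamma U_t^2-|\Sigma_t|_t|\Delta^Y_t|_t .$$
The Lipschitz bounds give $|\Delta^Y_t|_t\le C(|\Sigma_t|_t+U_t)$. Therefore
$$U_t+|\Delta^Y_t|_t\le C(V_t+|\Sigma_t|_t).$$
Now insert $y_t\Delta^a_t\ge\gamma y_t^2-\Lambda|y_t\Sigma_t|$ in (3.2), and use the Lipschitz bound on $\Delta^a$. This gives
$$|y_t|_t+|\Delta_t|_t\le C(k_t+V_t+|\Sigma_t|_t).$$
By the conditional Minkowski inequality and immersion, $|\Sigma_t|_t\le\int_0^t|y_r|_r\,dr$. We conclude by Gronwall's lemma, applied pathwise, and the bound $\|V\|_4\le C\|k\|_4$. ∎

*Proof of Proposition 3.2.* Write $\Gamma=\Gamma(\alpha^{\kappa,\rho})$. Condition (3.1) and its projections onto $L^2(\mathbb F^0)$ and $L^2(\mathbb H)$ give
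$$J\big(\kappa f(\widehat y)+\rho\widehat y\big)=-\widehat\Gamma,\qquad\rho J\check y=-\check\Gamma-\kappa Jf(\widehat y),\qquad2\rho Jy=-\Gamma-\kappa Jf(\widehat y)+\rho J\check y.\tag{3.3}$$
Since $f(\widehat y)$ has the sign of $\widehat y$, the first identity yields $\kappa J|\widehat y|/\Lambda\le\kappa J|f(\widehat y)|\le|\widehat\Gamma|$.

*Case $q=2$.* Test (3.1) against $y$. The last two terms are nonnegative, so $\gamma\|y\|^2\le-\langle\Gamma(\underline\alpha),y\rangle$. Thus $y$ and $\Gamma$ are bounded in $L^2$, and (3.3) gives the other bounds.

*Case $q=4$.* We apply Lemma 3.3 three times. Each time, its hypothesis follows from (3.1), using $\widehat yP(\widehat y)\ge\widehat yP(0)$, $\widehat yf(\widehat y)\ge0$ and $\mathbb E[y_t(2y_t-\check y_t)|\mathcal H_t]\ge0$ as needed.

- Take $\mathbb K=\mathbb F^0$ and $e=P(0)$. This bounds $\widehat y$ and $\widehat\Gamma$ in $L^4$, hence also $\kappa Jf(\widehat y)$.
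- Take $\mathbb K=\mathbb H$ and $e=P(\widehat y)+\kappa Jf(\widehat y)$. This bounds $\check\Gamma$, hence $\rho J\check y$ by (3.3).
- Take $\mathbb K=\mathbb F$ and $e=P(\widehat y)+\kappa Jf(\widehat y)-\rho J\check y$. This bounds $y$ and $\Gamma$, hence $\rho Jy$ by (3.3). ∎

## 4 Approximate Nash equilibria for the $n$-player model

### 4.1 Construction and main result

Fix $n\ge1$ and $\kappa\ge0$. In this section $\rho=\kappa/n$ and $\alpha^\star=\alpha^{\kappa,\rho}$, with divergence $y^\star$.

If all consumers play their copies of $\alpha^\star$, the sampling error in the mean divergence is multiplied by $\kappa$. We therefore cancel the part of this error which is public. Set
$$w=J(\check y^\star-\widehat y^\star),\qquad u=J(y^\star-\check y^\star),$$
and let $\delta\in L^2(\mathbb G^0)$ solve
$$\Pi^0f(\widehat y^\star+\delta+\bar u)=f(\widehat y^\star).\tag{4.1}$$
There is a unique solution, because $\delta\mapsto\delta-\Lambda^{-1}\big(\Pi^0f(\widehat y^\star+\delta+\bar u)-f(\widehat y^\star)\big)$ is a contraction with ratio $1-\Lambda^{-2}$. Equation (4.1) can be written $\Pi^0[m(\delta+\bar u)]=0$ with $\Lambda^{-1}\le m\le\Lambda$. Hence
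$$|\delta|\le\Lambda^2\,\Pi^0|\bar u|.\tag{4.2}$$
In particular $\delta=0$ on $\{J=0\}$. Also $\delta=0$ if $f$ is linear or if information is full. Define the profile $\boldsymbol\beta$ by
$$\beta^i=\alpha^{\star,i}+\nu,\qquad\nu=\delta-\bar w .$$
It is admissible, since $\nu$ is $\mathbb G^0$-progressive.

For a profile $\boldsymbol\alpha$ and a control $\alpha'\in\mathcal A$, write $d_n(\boldsymbol\alpha,\alpha')^2=\frac1n\sum_i\|\alpha^i-\alpha'^{\,i}\|^2$.

**Theorem 4.1.** *Under Assumption 2.1 there is a constant $C$, independent of $n$, $\kappa$ and $\mathbb H$, with the following properties.*

1. *The profile $\boldsymbol\beta$ is a $C/n$-Nash equilibrium, and $\|\nu\|^2\le C/n$.*
2. *Every $\varepsilon$-Nash equilibrium $\boldsymbol\alpha$ satisfies*
$$d_n(\boldsymbol\alpha,\alpha^{\kappa,\kappa/n})^2+\kappa\|J(\bar\alpha-\bar\beta)\|^2\le C\Big(\varepsilon+\frac1n\Big).$$
3. *If $p$, $f_0$ and $f$ are affine, the game has a unique Nash equilibrium. It satisfies $\|\alpha^i-\alpha^{\star,i}\|^2\le C/n$ for every $i$.*

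### 4.2 Two estimates

Let $z^i=y^{\star,i}+\nu$ be the divergence of $\beta^i$. Then
$$\bar z=\widehat y^\star+\delta+\bar u\qquad\text{on }\{J=1\}.$$
We have $\widehat u=\widehat w=0$. For the exponents $q$ of Proposition 3.2, that proposition, Lemma 2.1(3) and (4.2) give
$$(1+\rho)\big(\|\bar u\|_q+\|\delta\|_q+\|\nu\|_q\big)\le Cn^{-1/2}.\tag{4.3}$$
Set
$$Z^i=(1+\rho)\big(J|z^i|+|u^i|\big),\qquad E^i=M\frac{\rho}{1+\rho}Z^iJ|\bar z|+M\frac{(Z^i)^2}{\sqrt n}.$$
In case (a), $E^i=0$. In case (b), $\|Z^i\|_4\le C$ and
$$\frac\rho{1+\rho}\|J\bar z\|_4\le\frac\kappa n\|J\widehat y^\star\|_4+\|\delta+\bar u\|_4\le Cn^{-1/2}.$$
In both cases, therefore,
$$\|E^i\|\le Cn^{-1/2}.\tag{4.4}$$

The first estimate says that $\boldsymbol\beta$ nearly satisfies the first-order conditions of the game.

**Lemma 4.2.** *The process*
$$R^i=DG^i(\beta^i)+\Pi^i\big[P(\bar z)+\kappa Jf(\bar z)\big]+\rho Jz^i$$
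*satisfies $\|R^i\|\le Cn^{-1/2}$.*

*Proof.* Subtract the $i$-th copy of (3.1) and use Lemma 2.1(2). This gives
$$R^i=\big[DG^i(\beta^i)-DG^i(\alpha^{\star,i})\big]+\Pi^i\big[P(\bar z)-P(\widehat y^\star)\big]+\rho\nu+J\big[\kappa\Pi^if(\bar z)-\kappa f(\widehat y^\star)-\rho u^i\big].$$
The first three terms have norm at most $Cn^{-1/2}$, by (4.3) and Lemma 2.1(3).

For the last term, work on $\{J=1\}$ and put $\zeta=\bar z-u^i/n$. Since $f'(0)=1$,
$$\kappa f(\bar z)=\kappa f(\zeta)+\rho u^i+e^i,\qquad|e^i|\le M\rho|u^i|\big(|\bar z|+|u^i|/n\big)\le E^i .$$
The variable $\zeta_t$ is measurable with respect to $\mathcal G^0_t$ and the $\mathcal F^j_t$, $j\ne i$. By Lemma 2.1(1), $\Pi^if(\zeta)=\Pi^0f(\zeta)$ and $\Pi^0u^i=0$. By (4.1), $f(\widehat y^\star)=\Pi^0f(\bar z)$. The last term thus equals $J(\Pi^i-\Pi^0)e^i$, and (4.4) concludes. ∎

The second estimate controls the curvature of $f$ along deviations of any size.

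**Lemma 4.3.** *Let $v$, $a$, $m$ be processes with $|m-1|\le\min\{\Lambda,\ M(|\bar z|+|a|+|v|/n)\}$. Then*
$$\rho J|z^iv(m-1)|\le\frac\gamma4v^2+\frac\kappa{2\Lambda}Ja^2+CE^i|v| .$$

*Proof.* Let $c=\min\{\gamma/8,\ (\gamma/4\Lambda)^{1/2}\}$. On $\{MZ^i>c\sqrt n\}$, the left side is at most $\Lambda Z^i|v|\le(\Lambda/c)E^i|v|$.

On the complement we use the second bound on $|m-1|$. There $M^2\rho J(z^i)^2\le c^2n$, and the three resulting terms satisfy
$$M\rho J|z^i\bar zv|\le E^i|v|,\qquad\frac{M\rho J|z^i|v^2}{n}\le\frac\gamma8v^2,$$
$$M\rho J|z^iva|\le\frac\gamma8v^2+\frac2\gamma M^2\rho^2J(z^i)^2a^2\le\frac\gamma8v^2+\frac\kappa{2\Lambda}Ja^2 .\qquad∎$$

### 4.3 Proof of Theorem 4.1

Let $\boldsymbol\alpha$ be a profile with divergences $y^j$, and let $v\in\mathcal A^i$. Expanding the products in the cost gives
$$\begin{aligned}\mathcal J^i_n(\alpha^i+v,\boldsymbol\alpha^{-i})-\mathcal J^i_n(\boldsymbol\alpha)={}&G^i(\alpha^i+v)-G^i(\alpha^i)+\langle v,\,P(\bar y)+\kappa Jf(\bar y)\rangle\\&+\tfrac1n\langle v,\,m_1b+m_2(y^i+v)\rangle+\rho\langle v,\,Jm\,(y^i+v)\rangle .\end{aligned}\tag{4.5}$$
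Here $m_1\in[0,\Lambda]$ and $m_2\in[0,2\Lambda]$ are difference quotients of $p_t$ and $P_t$, and $m=\int_0^1f'(\bar y+sv/n)\,ds$.

**Item 1.** The bound on $\nu$ is in (4.3). Apply (4.5) to $\boldsymbol\alpha=\boldsymbol\beta$, and drop the nonnegative terms $m_2v^2$ and $Jmv^2$. By strong convexity of $G^i$ and the bound $\|z^i\|\le C$, the change in cost is at least
$$\langle R^i,v\rangle+\frac\gamma2\|v\|^2-\frac Cn\|v\|+\rho\langle v,J(m-1)z^i\rangle .$$
Use Lemma 4.2, Lemma 4.3 with $a=0$, and (4.4). The change is then at least
$$\frac\gamma4\|v\|^2-Cn^{-1/2}\|v\|\ge-\frac Cn .$$

**Item 2.** Let $\boldsymbol\alpha$ be any profile and put $v^i=\beta^i-\alpha^i$. Then $y^i+v^i=z^i$ and $\bar y=\bar z-\bar v$. Strong convexity gives
$$G^i(\beta^i)-G^i(\alpha^i)\le\langle DG^i(\beta^i),v^i\rangle-\frac\gamma2\|v^i\|^2 .$$
Put
$$\Theta=P(\bar z)-P(\bar z-\bar v)+\kappa J\big(f(\bar z)-f(\bar z-\bar v)\big).$$
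By (4.5),
$$\mathcal J^i_n(\beta^i,\boldsymbol\alpha^{-i})-\mathcal J^i_n(\boldsymbol\alpha)\le\langle R^i,v^i\rangle-\frac\gamma2\|v^i\|^2-\langle v^i,\Theta\rangle+\frac Cn\|v^i\|+\rho\langle v^i,J(m-1)z^i\rangle .$$
Lemma 4.3 applies with $a=\bar v$. Together with Lemma 4.2 and (4.4), it bounds the right side by
$$Cn^{-1/2}\|v^i\|-\frac\gamma4\|v^i\|^2+\frac\kappa{2\Lambda}\|J\bar v\|^2-\langle v^i,\Theta\rangle .$$
By monotonicity of $P$ and the bound $f'\ge\Lambda^{-1}$, we have $\langle\bar v,\Theta\rangle\ge\frac\kappa\Lambda\|J\bar v\|^2$. Averaging over $i$ and using Young's inequality, we obtain
$$\frac1n\sum_i\big[\mathcal J^i_n(\boldsymbol\alpha)-\mathcal J^i_n(\beta^i,\boldsymbol\alpha^{-i})\big]\ge\frac\gamma{8n}\sum_i\|v^i\|^2+\frac\kappa{2\Lambda}\|J\bar v\|^2-\frac Cn .$$
For an $\varepsilon$-Nash equilibrium the left side is at most $\varepsilon$. Since $\|\nu\|^2\le C/n$, item 2 follows.

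**Item 3.** Let $p'$ be the slope of $p_t$. Let $B_t\ge\kappa J_t$ be the slope of $P_t+\kappa J_tf$; it is $\mathbb F^0$-progressive and at most $C+\kappa$. The cost $\mathcal J^i_n$ is strongly convex in $\alpha^i$, with gradient
$$r^i=DG^i(\alpha^i)+\Pi^i\Big[P(0)+\frac{p'b}{n}+B\Big(\bar y+\frac{y^i}n\Big)\Big].\tag{4.6}$$
This is also the $i$-th partial gradient of
$$\sum_j\Big[G^j(\alpha^j)+\Big\langle y^j,P(0)+\frac{p'b}n\Big\rangle+\frac1{2n}\langle y^j,By^j\rangle\Big]+\frac n2\langle\bar y,B\bar y\rangle ,$$
which is strongly convex on $\prod_j\mathcal A^j$. Its unique minimiser is therefore the unique Nash equilibrium. By uniqueness, this equilibrium is invariant under relabelling of the consumers and their noises. So $\|\alpha^i-\alpha^{\star,i}\|$ does not depend on $i$, and item 2 with $\varepsilon=0$ concludes. ∎

## 5 Large penalties and the linear-quadratic case

### 5.1 The limits and the threshold $\kappa\sim n$

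**Proposition 5.1.** *For finite $\kappa,\rho,\rho'$,*
$$\|\alpha^{\kappa,\rho}-\alpha^{\infty,\rho}\|\le\frac C{1+\kappa},\qquad\|\alpha^{\kappa,\rho}-\alpha^{\infty,\infty}\|\le\frac C{1+\rho},\qquad\|\alpha^{\kappa,\rho}-\alpha^{\kappa,\rho'}\|\le C|\rho-\rho'| .$$

*Proof.* In each case let $d$ be the difference of the two controls and $\Delta\Gamma$ the difference of their images under $\Gamma$. Let $y$ be the divergence of $\alpha^{\kappa,\rho}$.

For the first bound put $e=J\widehat y$. The direction $d-e$ preserves the constraint $J\widehat y=0$, so both optimality conditions can be tested against it. The $f$-term vanishes. The difference of the $\rho$-terms is nonnegative, because $\check e=e$ and $\langle e,d-e\rangle=0$. Hence $\langle\Delta\Gamma,d-e\rangle\le0$, and
$$\gamma\|d\|^2\le\langle\Delta\Gamma,e\rangle\le C\|d\|\,\|e\| .$$
Proposition 3.2 gives $\|e\|\le C/(1+\kappa)$.

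For the second bound take $e=Jy$. Then $d-e=0$ on $\{J=1\}$, and the same argument applies.

For the third, subtract the two conditions (3.1) and test against $d$. Monotonicity gives $\gamma\|d\|^2\le2|\rho-\rho'|\,\|y\|\,\|d\|$. ∎

Write $\alpha^\infty=\alpha^{\infty,0}$, with divergence $y^\infty$. This control does not depend on $\mathbb H$. It solves the aggregator's MFC problem under the constraint of exact delivery, for the pricing rule $x\mapsto x^{-1}\int_0^xp_t$ (compare [1, Section 3.2]). Its optimality condition is
$$\Gamma(\alpha^\infty)=-\lambda\qquad\text{for some }\lambda=J\lambda\in L^2(\mathbb F^0).$$
The multiplier $\lambda$ vanishes only if the target is already met when $\kappa=\rho=0$.

We call the model *non-degenerate* if $Jy^\infty\ne0$, that is, if the aggregator does not ask every single consumer to be on target. Section 5.3 verifies this in the setting of [1].

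**Theorem 5.2.** *Let $\kappa_n\to\infty$. Let $\boldsymbol\alpha^n$ be an $\varepsilon_n$-Nash equilibrium of the $n$-player game with weight $\kappa_n$, where $\varepsilon_n\to0$.*

1. *If $\kappa_n/n\to\rho\in[0,\infty]$, then $d_n(\boldsymbol\alpha^n,\alpha^{\infty,\rho})\to0$.*
2. *In a non-degenerate model, the controls $\alpha^{\infty,\rho}$, $\rho\in[0,\infty]$, are pairwise distinct. Consequently $d_n(\boldsymbol\alpha^n,\alpha^{\kappa_n,0})\to0$ if and only if $\kappa_n=o(n)$.*
3. *The limit under private information at $\rho$ equals the limit under full information at $2\rho$. In a non-degenerate model, the two information structures thus have different limits for every $\rho\in(0,\infty)$.*
4. *If $\varepsilon_n=O(1/n)$, then $d_n(\boldsymbol\alpha^n,\alpha^\infty)=O(1/\kappa_n+\kappa_n/n)$. If moreover the model is non-degenerate and $\lambda\ne0$, this distance is $O(n^{-1/2})$ if and only if $\kappa_n\asymp\sqrt n$.*

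*Proof.* Item 1 and the upper bound in item 4 follow from Theorem 4.1(2) and Proposition 5.1.

*Item 2.* Suppose that $\alpha^{\infty,\rho}=\alpha^{\infty,\rho'}$ with $\rho<\rho'$, and let $y$ be their divergence. If $\rho'=\infty$, then $Jy=0$. If $\rho'<\infty$, test both optimality conditions against the admissible direction $Jy$. This gives $\langle J(2y-\check y),y\rangle=0$, so again $Jy=0$.

The optimality condition for $\alpha^{\infty,\rho}$ then reduces to the one for $\alpha^\infty$. Hence $Jy^\infty=0$, a contradiction. The consequence follows from item 1 along subsequences, since $\alpha^{\kappa_n,0}\to\alpha^\infty$.

*Item 3.* On the set $\{\alpha:J\widehat y=0\}$, the $\rho$-term of $\Phi$ is $\rho\|Jy\|^2$ when $\mathbb H=\mathbb F^0$, and $\frac\rho2\|Jy\|^2$ when $\mathbb H=\mathbb F$.

*Item 4.* Let $y$ be the divergence of $\alpha^{\kappa,\rho}$ and $D=\|\alpha^{\kappa,\rho}-\alpha^\infty\|$. Then $\|\Gamma(\alpha^{\kappa,\rho})+\lambda\|\le CD$. Taking the part of (3.1) orthogonal to $L^2(\mathbb F^0)$ gives
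$$\rho\big(\|Jy^\infty\|-D\big)\le\rho\|Jy^\circ\|\le CD .$$
The first identity in (3.3), with $\|J\widehat y\|\le D$, gives $\|\lambda\|\le(C+\Lambda\kappa+\rho)D$. Thus
$$D\ge\max\Big\{\frac{\rho\,\|Jy^\infty\|}{C+\rho},\ \frac{\|\lambda\|}{C+\Lambda\kappa+\rho}\Big\}.$$
Take $\kappa=\kappa_n$ and $\rho=\kappa_n/n$. By Theorem 4.1(2), $d_n(\boldsymbol\alpha^n,\alpha^\infty)=O(n^{-1/2})$ implies $D=O(n^{-1/2})$. The lower bound then forces $\kappa_n\asymp\sqrt n$. ∎

### 5.2 Decentralised strategies and the threshold $\kappa\sim\sqrt n$

Call a profile *decentralised* if $\alpha^i\in L^2(\mathbb F^i)$ for every $i$. The *gap* of a profile is the least $\varepsilon$ for which it is an $\varepsilon$-Nash equilibrium. The profile considered in [1] consists of the copies of $\alpha^{\kappa,0}$, and is decentralised.

**Theorem 5.3.** *Assume that $p$, $f_0$, $f$ are affine, that information is full and that the model is non-degenerate. Let $\kappa_n\to\infty$.*

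1. *The gap of the copies of $\alpha^{\kappa_n,0}$ is $O(\kappa_n^2/n)$. It tends to zero if and only if $\kappa_n=o(\sqrt n)$.*
2. *If $\kappa_n=O(n)$ and some sequence of decentralised profiles has gaps tending to zero, then $\kappa_n=o(\sqrt n)$.*
3. *If $\kappa_n/n\to\rho<\infty$, the exact equilibria satisfy $\liminf_n\sqrt n\,d_n(\boldsymbol\alpha^n,\alpha^{\kappa_n,\kappa_n/n})>0$. The order $1/n$ in Theorem 4.1(2) therefore cannot be improved.*

*Proof.* We write $\kappa=\kappa_n$. The gradient (4.6) is $C(1+\kappa/n)$-Lipschitz in $\alpha^i$. Hence the largest gain available to consumer $i$ lies between
$$\frac{\|r^i\|^2}{C(1+\kappa/n)}\qquad\text{and}\qquad\frac{\|r^i\|^2}{2\gamma}.$$
Let $y^{\infty,\rho}$ be the divergence of $\alpha^{\infty,\rho}$. The proof of Theorem 5.2(2) shows that $Jy^{\infty,\rho}\ne0$ for finite $\rho$.

*Item 2.* Take a decentralised profile with gap $\varepsilon_n$. By Lemma 2.1(2), the component of $r^i$ orthogonal to $L^2(\mathbb F^i)$ is $\frac Bn\sum_{j\ne i}(y^j)^\circ$. The summands are conditionally independent and centred, and $B\ge\kappa J$. Averaging over $i$, we get
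$$C\Big(1+\frac\kappa n\Big)\varepsilon_n\ge\frac{\kappa^2(n-1)}{n^2}\cdot\frac1n\sum_j\|J(y^j)^\circ\|^2 .$$
Consider any subsequence along which $\kappa_n/n\to\rho<\infty$. By Theorem 5.2(1), the last average tends to $\|Jy^{\infty,\rho}\|^2>0$ along it. So $\varepsilon_n\to0$ forces $\kappa_n^2/n\to0$.

*Item 1.* For the copies of $\alpha^{\kappa,0}$, equations (3.1) and (4.6) give
$$r^i=B\,\overline{y^\circ}+\frac{p'b+By^i}{n}.$$
Hence $\|r^i\|\le C(1+\kappa)/\sqrt n$, which proves the upper bound. Conversely, if the gap tends to zero, then $\kappa_n=o(n)$ by Theorem 5.2(2), and item 2 applies.

*Item 3.* Under full information $\nu=-\bar w$, with $w=J(y^\star)^\circ$. By Theorem 4.1(2),
$$d_n(\boldsymbol\alpha^n,\alpha^\star)\ge\|\bar w\|-\|J(\bar\alpha^n-\bar\beta)\|\ge\frac{\|w\|-C\kappa^{-1/2}}{\sqrt n}.$$
By Proposition 5.1, $\|w\|\to\|Jy^{\infty,\rho}\|>0$. ∎

For $\sqrt n\lesssim\kappa\lesssim n$, the public shift $\nu$ in Theorem 4.1 thus cannot be replaced by any decentralised correction. This range includes the weight $\kappa\asymp\sqrt n$ singled out by Theorem 5.2(4).

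### 5.3 Non-degeneracy in the linear-quadratic case

Consider the setting of [1, Section 4]:
$$L=\tfrac A2a^2+\tfrac{C_0}2s^2+\tfrac K2(q+a)^2,\qquad h''=h_2,\qquad dQ=Q\,(\mu\,dt+\sigma\,dW+\sigma^0dW^0),$$
with $A>0$ and $C_0,K,h_2\ge0$. The contract is active for a time $\theta>0$ after each jump of $N^0$, which has positive intensity.

**Proposition 5.4.** *If $\sigma\ne0$ and $\mathbb P(q_0\ne0)>0$, this model is non-degenerate.*

*Proof.* For $\alpha=\alpha^\infty$, the optimality condition gives $DG(\alpha)^\circ=0$, that is,
$$(A+K)\alpha^\circ+KQ^\circ+Y^\circ=0 .$$
This linear equation determines $\alpha^\circ$, by strong monotonicity. As in [1], Itô's formula shows that it is solved by $Y^\circ=\phi S^\circ-kQ^\circ$, where
$$\phi'=\frac{\phi^2}{A+K}-C_0,\quad\phi_T=h_2,\qquad k'=\Big(\frac\phi{A+K}-\mu\Big)k-\frac{K\phi}{A+K},\quad k_T=0 .$$
Both $\phi$ and $k$ are nonnegative. We obtain
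$$(A+K)(y^\infty)^\circ=(A+k)Q^\circ-\phi S^\circ .$$
The right side is continuous, and its covariation with $W$ has density $(A+k)\sigma Q$. On $\{q_0\ne0\}$ this density never vanishes, so $(y^\infty)^\circ$ cannot vanish on an interval. With positive probability, $q_0\ne0$ and $J=1$ on some interval. Hence $Jy^\infty=J(y^\infty)^\circ\ne0$. ∎
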